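# Minimax Optimal Offline Reinforcement Learning with Linear Function Approximation at Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) seeks a good policy from logged trajectories. For tabular Markov decision processes (MDPs), its minimax error is known at every sample size. For linear MDPs, published efficient algorithms either lose polynomial factors in the dimension or the horizon, or need uniform feature coverage and a large burn-in. We give a polynomial-time algorithm without these losses. Consider a $d$-dimensional linear MDP with horizon $H$, finitely many actions and an arbitrary state space. From $K$ trajectories, the algorithm competes with every policy of concentrability $C$ up to an error $\tilde O(\sqrt{dCH^3/K})$. This holds for all $K$, needs no knowledge of $C$, and matches a lower bound up to logarithmic factors. The main tool is a value iteration whose iterates obey a speed limit. It lets each trajectory serve all $H$ Bellman regressions while every regression target remains independent of its data. For zero-sum linear Markov games with unilateral concentrability $C$, the same tool gives the optimal sample complexity $\tilde O(dCH^3/\epsilon^2)$ for all $\epsilon\le1$.

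## 1 Introduction

In many applications of RL, new experiments are costly or unsafe, and a policy must be learned from existing records. These records usually cover a small part of a very large state space. A useful theory must therefore allow function approximation, partial coverage and limited data at the same time.

The tabular case is well understood. If the data cover an optimal policy with concentrability $C$, then $\tilde\Theta(SCH^3/\epsilon^2)$ trajectories are necessary and sufficient over the whole range of accuracies, where $S$ is the number of states (Li et al., 2024). For linear MDPs, Xiong et al. (2023) identified the main obstacle as *temporal dependency*: the value estimate at step $h+1$ depends on the trajectories that are needed again at step $h$. They overcame it when the feature covariance has smallest eigenvalue $\kappa>0$ and $K\ge\tilde\Omega(d^2H^6/\kappa)$. Since $\kappa\le1/d$, this takes at least $d^3H^6$ trajectories, whereas the lower bound permits nontrivial learning from about $dCH$. This leaves the following question:

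> *Can an efficient algorithm attain the minimax error for offline linear MDPs at every sample size, when the data cover only one good policy?*

We show that the answer is yes. Our contributions are the following.

- We remove temporal dependency by a multiscale reference-advantage decomposition of slowly moving value functions. It needs no covering number and no splitting of the data across time steps (Section 4).
- We combine it with a variance correction to obtain the sample complexity $\tilde O(dCH^3/\epsilon^2)$ for all $\epsilon\in(0,H]$, and we prove a matching lower bound (Section 5).
- We extend the decomposition to zero-sum linear Markov games (MGs) under unilateral coverage, where it is optimal for $\epsilon\le1$ (Section 6).

### 1.1 Related Work

**Offline RL with linear function approximation.** Jin et al. (2021) introduced pessimistic value iteration for linear MDPs, and Zhong et al. (2022) extended it to MGs. The actor-critic method of Zanette et al. (2021) has the right dependence on $d$ but loses a factor $H$ in sample complexity under concentrability. Yin et al. (2022), Xiong et al. (2023) and Di et al. (2024) use variance weights under uniform coverage. Xiong et al. (2023) also obtain a dimension-free bonus when the whole feature set is finite. Zheng (2026) treats a broader model under all-policy coverage. Recent variance-aware online algorithms also have polynomial burn-in terms (Zhao et al., 2026; Li et al., 2026).

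**Offline tabular RL.** Rashidinejad et al. (2021) studied single-policy concentrability, and Xie et al. (2021) obtained the optimal leading term. Li et al. (2024) removed the burn-in by subsampling the visits to each state. Cui and Du (2022) and Yan et al. (2024) treat games under unilateral coverage.

**Techniques.** We build on variance reduction by reference functions (Sidford et al., 2018; Zhang et al., 2020). Propagating increments of value functions appears in Azar et al. (2011) and Ménard et al. (2021), and dyadic partial sums appear in Dwork et al. (2010). Our regression combines variance weights (Zhou et al., 2021; Zhou and Gu, 2022), median aggregation (Hsu and Sabato, 2016) and fixed-design confidence intervals (Auer, 2002). Our output resembles the certified policies of Bai et al. (2020).

## 2 Offline Linear MDPs

**Notations.** We write $z=(x,a)$ for a state-action pair, $y_+=\max\{y,0\}$, and $\{y\}_{[l,u]}$ for $y$ clipped to $[l,u]$. Let $A$ be the number of actions, $\delta$ the failure probability, and $\iota=\log(2dHAK/\delta)$. The symbol $\tilde O$ hides absolute constants and fixed powers of $\iota$. We assume that $K$ exceeds an absolute constant, since otherwise our upper bounds are trivial.

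**Markov decision process.** The state space $\mathcal S$ is any measurable space, and $x_1$ is drawn from a fixed distribution. At step $h\in[H]$, the reward is $r_h(z)\in[0,1]$ and the next state has law $\mathbb P_h(\cdot\mid z)$. The conditional mean and variance of $f(x_{h+1})$ are $\mathbb P_hf(z)$ and $\mathrm{Var}_hf(z)$. A policy $\pi$ has expected total reward $J(\pi)$, and $q_h^\pi$ is the law of $z_h$ under $\pi$.

**Definition 1 (Linear MDP; Jin et al., 2020).** There is a known map $\phi$ into $\mathbb R^d$ such that $\mathbb P_h(\cdot\mid z)=\langle\phi(z),\mu_h(\cdot)\rangle$ and $r_h(z)=\langle\phi(z),\theta_h\rangle$ for unknown $\mu_h,\theta_h$. Moreover, $\|\phi(z)\|\le1$, $\|\theta_h\|\le\sqrt d$, and $\|\int f\,d\mu_h\|\le\sqrt d\,\|f\|_\infty$ for bounded measurable $f$.

**Offline RL.** The learner receives $K$ independent trajectories, with rewards, from an unknown behavior policy. Let $q_h^b$ be the law of $z_h$ in these data. For a Markov policy $\pi$, define

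$$C_\pi=\max_h\big\|dq_h^\pi/dq_h^b\big\|_\infty ,$$

with $C_\pi=\infty$ if a density does not exist. Let $d_\pi\le d$ be the smallest integer such that, for each $h$, the vector $\phi(z_h)$ lies $q_h^\pi$-almost surely in some subspace of dimension $d_\pi$. The learner knows neither quantity.

## 3 Preliminaries and Technical Challenges

**Pessimistic value iteration** sets $Q_h$ to a lower confidence bound on $r_h+\mathbb P_hV_{h+1}$ and takes $V_h=\max_aQ_h$. Its loss against $\pi$ is controlled by the expected sum of the confidence widths along $\pi$. There are two obstacles to making this sum optimal.

**Temporal dependency.** If $V_{h+1}$ were independent of the data, the width at $z$ would need no dimension-dependent multiplier. Uniform concentration introduces a multiplier of at least $\sqrt d$, and giving each step its own trajectories costs a factor $H$ in samples. A reference function moves these costs to a lower-order term, but only once that reference is accurate. When $K$ is close to $dH$, splitting leaves about $d$ trajectories per step, which is too few to build it. Tabular subsampling is unavailable because a state may never appear twice.

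**Variance under partial coverage.** The optimal dependence on $H$ comes from the law of total variance along one trajectory. The regression targets are not value functions of the comparator, so their variances along the comparator's trajectory need not have a small sum. Without uniform coverage, they need not be uniformly close to the optimal value function either.

## 4 Multiscale Reference-Advantage Decomposition

Let $T$ be the largest power of two with $T\le K/2$, and put $\ell=1+\log_2T$ and $v=H/T$. Reserve a set $\mathcal D_0$ of $T$ trajectories for estimating rewards. Number another $T$ trajectories $1,\dots,T$. In round $t$ we read trajectory $t$, form a target $U_h^t$ for every $h$, and update

$$Q_h^t=\{U_h^t\}_{[Q_h^{t-1},\,Q_h^{t-1}+v]},\qquad V_h^t(x)=\max_aQ_h^t(x,a).\tag{1}$$

Here $Q_h^0=0$ and $V_{H+1}^t=0$. Every value is nondecreasing in $t$ and grows by at most $v$ per round. We call this *speed-limited value iteration* (SLVI).

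A *cell* is a dyadic interval $I=((i-1)n,in]\subseteq(0,T]$, where $n$ is a power of two. Its increment and range are

$$X_{h,I}=V_{h+1}^{in}-V_{h+1}^{(i-1)n}\in[0,R_I],\qquad R_I=nv .$$

We estimate $\mathbb P_hX_{h,I}$ from the *next* $n$ trajectories, $I^+=(in,(i+1)n]$. They are independent of $X_{h,I}$, and the same trajectories serve every $h$.

For $n\in\{1,2,4,\dots,T\}$ and $j\in\{1,2\}$, define the *anchors* of round $t\ge0$ by

$$\alpha_{n,j}(t)=\big((\lfloor t/n\rfloor-j)\,n\big)_+ .$$

Let $\mathbb A_t$ be the set of anchors. Let $\mathcal P_t$ consist of the nonempty intervals among $(\alpha_{2n,1}(t),\alpha_{n,2}(t)]$ and $(\alpha_{n,2}(t),\alpha_{n,1}(t)]$ for $n<T$. The definitions give three facts.

- Each of these intervals is a cell of length $n$ with $I^+\subseteq(0,t]$.
- For $t\ge1$, the at most $2\ell$ cells of $\mathcal P_t$ partition $(0,t-1]$, with the anchors as cut points.
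- The anchor $\alpha_{n,j}(t)$ is a multiple of $n$, is nondecreasing in $t$, and satisfies $t-\alpha_{n,j}(t)<3n$.

Consequently,

$$\mathbb P_hV_{h+1}^{t-1}=\sum_{I\in\mathcal P_t}\mathbb P_hX_{h,I}.\tag{2}$$

Short cells have few samples, but their ranges are proportionally small. The ratio of range to sample size equals $v=H/T$ at every scale, as it would for one fixed target of range $H$ and $T$ samples.

## 5 Using Variance Information Under Partial Coverage

**Median estimate.** Let $L$ be the smallest odd integer above $c_0\iota$, for a large absolute constant $c_0$. Fix a step $h$, a response $Y\in[0,R]$, a positive weight function $\sigma^2$, and $L$ groups of $m\ge0$ trajectories. In each group compute

$$\Lambda=\frac{I_d}{dR^2}+\sum_i\frac{\phi(z_h^i)\phi(z_h^i)^\top}{\sigma^2(z_h^i)},\qquad \hat y(z)=\phi(z)^\top\Lambda^{-1}\sum_i\frac{\phi(z_h^i)Y^i}{\sigma^2(z_h^i)},\qquad w(z)=\|\phi(z)\|_{\Lambda^{-1}}.$$

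Return the pointwise medians $l$ of $\hat y-4w$ and $u$ of $\hat y+4w$, both clipped to $[0,R]$.

**Variance estimator.** A *call* takes $f:\mathcal S\to[0,R]$ and $n$ trajectories. It forms $M=\lceil\log_2\log_2K\rceil$ consecutive parts, each with $L$ groups of size $m=\lfloor n/(ML)\rfloor$. Start with $\sigma_1^2=R^2$. On part $j$, use the weights $\sigma_j^2$ to compute median estimates $[l,u]$ for $f(x_{h+1})$ and $[l',u']$ for $f(x_{h+1})^2/(2R)$. Then set

$$\sigma_{j+1}^2=(2Ru'-l^2)_++R^2/K .$$

The call returns $l$, $u$ and $\widehat{\mathrm{var}}=2Rl'-u^2$ from the last part.

**The target.** Adding the lower estimates in (2) would give ordinary pessimism. We make two corrections. First, we *add* a small multiple of each estimated variance. This cancels the variance-dependent part of the comparator's loss and moves that cost to the learner's own trajectory. Second, we subtract a small multiple of the amount by which $Q_h$ lagged behind its backup at the anchors. We will show that the second correction pays for the first along the learner's trajectory.

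---

**Algorithm 1: SLVI+ with parameter $\gamma$**

1. Set $c=\gamma/(144\ell)$. For each $h$, let $\underline r_h$ be the lower median estimate of $r_h$ from $\mathcal D_0$, with $R=1$, $\sigma^2=1$ and $m=\lfloor T/L\rfloor$.
2. For $t=1,\dots,T$ and all $h\in[H]$:
   - For each cell $I$ such that $I^+$ ends at $t$, make a call on $X_{h,I}$ with range $R_I$ and data $I^+$. Denote its output by $l_{h,I},u_{h,I},\widehat{\mathrm{var}}_{h,I}$.
   - Apply (1) with

$$U_h^t=\underline r_h+\sum_{I\in\mathcal P_t}\Big(l_{h,I}+c\,\frac{\widehat{\mathrm{var}}_{h,I}}{R_I}\Big)-\gamma\max_{\alpha\in\mathbb A_t}\Big(\underline r_h+\sum_{I\in\mathcal P_t,\ I\subseteq(0,\alpha]}u_{h,I}-Q_h^\alpha\Big).$$

---

**The output policy.** Run Algorithm 1 on the same data for each $\gamma=2^{-i}/(4\ell^3)$, $i=0,\dots,\ell$. On seeing $x_1$, the policy $\hat\pi$ selects the run with the largest $V_1^T(x_1)$ and sets a counter $t_1=T$. At step $h$ it plays $a_h\in\arg\max_aQ_h^{t_h}(x_h,a)$. It then sets $t_{h+1}$ to the last round $t\le t_h$ in which $Q_h^t(x_h,a_h)$ increased, or to $0$ if there is none.

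**Theorem 1 (SLVI+).** For every linear MDP, behavior policy and sample size $K$, with probability at least $1-\delta$, simultaneously for all Markov policies $\pi$,

$$J(\pi)-J(\hat\pi)\le\tilde O\left(\sqrt{\frac{d_\pi C_\pi H^3}{K}}\right).$$

Training takes $\tilde O(K^2HAd^2+KHd^3)$ arithmetic operations, and each action of $\hat\pi$ takes $\tilde O(KAd^2)$.

| | Model | Needs $\kappa>0$ | Trajectories for error $\epsilon$ |
|---|---|---|---|
| Xie et al. (2021) | tabular | no | $SCH^3/\epsilon^2+SCH^{5.5}/\epsilon$ |
| Li et al. (2024) | tabular | no | $SCH^3/\epsilon^2$ |
| Jin et al. (2021) | linear | no | $d^3CH^4/\epsilon^2$ |
| Zanette et al. (2021) | linear | no | $dCH^4/\epsilon^2$ |
| Xiong et al. (2023) | linear | yes | $d^2CH^3/\epsilon^2+d^2H^6/\kappa$ |
| **Theorem 1** | linear | no | $dCH^3/\epsilon^2$ |

*Table 1: Sample complexities up to logarithms. Earlier instance-dependent bounds are converted to concentrability $C$ and per-step rewards in $[0,1]$.*

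**Interpretation of the result.** The bound has no lower-order term. In a tabular MDP, a deterministic comparator has $d_\pi\le S$, so Theorem 1 recovers the full-range tabular rate under concentrability. The policy $\hat\pi$ is deterministic but not Markov, because it remembers its run and its counter.

**Compared to other methods.** The earlier linear bounds in Table 1 are stated in terms of feature coverage and can be smaller on particular instances. Some also allow infinite action sets. Our bound depends polylogarithmically on $A$, so it is consistent with the lower bound of Xiong et al. (2023), whose instances have exponentially many actions.

The next result shows that Theorem 1 is sharp at every sample size. Its proof adapts the usual tabular construction.

**Theorem 2 (Lower bound).** Let $d,H\ge4$, $C\ge12$ and $K\ge1$. For every learner there is a two-action linear MDP and a behavior policy, with $C_\pi\le C$ for all $\pi$, such that

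$$\mathbb E\big[\max_\pi J(\pi)-J(\hat\pi)\big]\ge c_1\min\Big\{H,\sqrt{dCH^3/K}\Big\}.$$

Here $c_1>0$ is absolute, and $\hat\pi$ may be randomized and history-dependent.

## 6 Extension to Linear Two-player Zero-sum Markov Games

In a linear MG, $z=(x,a,b)$ also contains the action of a minimizing player. Definition 1 is otherwise unchanged, and $A$ counts joint actions. Let $V^*,Q^*$ be the Nash value functions. Let $(\pi^*,\nu^*)$ be Markov policies that form a saddle point of every matrix $Q_h^*(x,\cdot,\cdot)$. The *unilateral concentrability* $C$ is the supremum of the concentrabilities of $(\pi^*,\nu)$ and $(\pi,\nu^*)$ over Markov policies $\pi,\nu$.

We use SLVI without the two corrections. Divide the data equally among $\lceil\log_2K\rceil$ phases. Define $T$, $\ell$, $v$ and $\mathcal D_0$ from the data of each phase. A phase starts from the final $Q$ of the previous one, or from $0$ in the first phase. It uses $\mathcal D_0$ to compute $\underline r_h$ and to make a call on $V_{h+1}^0$ with range $H$, whose lower estimate is $l_{h,0}$. It then runs (1) with

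$$U_h^t=\underline r_h+l_{h,0}+\sum_{I\in\mathcal P_t}l_{h,I},$$

taking $V_h^t(x)$ to be the value of the matrix game $Q_h^t(x,\cdot,\cdot)$. Let $\hat\pi$ be a maximin policy of the final $Q$. To obtain $\hat\nu$, exchange the players and use the rewards $1-r_h$. Their lower estimate is one minus the upper median estimate of $r_h$.

**Theorem 3 (SLVI for MGs).** This polynomial-time algorithm returns Markov policies such that, with probability at least $1-\delta$,

$$\sup_\pi J(\pi,\hat\nu)-\inf_\nu J(\hat\pi,\nu)\le\tilde O\left(\sqrt{\frac{dCH^3}{K}}+\frac{dCH^3}{K}\right).$$

Thus $\tilde O(dCH^3/\epsilon^2)$ trajectories suffice for $\epsilon\le1$. This is optimal by Theorem 2 with a one-action opponent. Under the same coverage, the bound of Zhong et al. (2022) gives $\tilde O(d^3CH^4/\epsilon^2)$.

## 7 Conclusion

We determined the minimax error of offline linear MDPs with finitely many actions, up to logarithmic factors and at every sample size, with a polynomial-time algorithm. Temporal dependency and partial coverage therefore force no burn-in. We did not optimize the logarithmic factors. We leave open whether an efficient algorithm can cover the range $1<\epsilon\le H$ with a Markov output policy, or in Markov games.

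## A Auxiliary Lemmas

Fix $h$, $R$ and $m$. For $\sigma^2$ with values in $(0,\infty]$, let $\bar w(z;\sigma^2)$ be the smallest $7/8$-quantile of $w(z)$ when the group consists of $m$ fresh draws from $q_h^b$. This is a deterministic functional of $\sigma^2$. Comparing the matrices $\Lambda$ gives, for $\beta\ge1$,

$$\sigma^2\le\beta\,\omega\ \text{ everywhere}\quad\Longrightarrow\quad\bar w(z;\sigma^2)\le\sqrt\beta\,\bar w(z;\omega).\tag{3}$$

**Lemma 1 (Pointwise confidence).** Suppose that $\mathbb E[Y\mid z]=y(z)=\langle\phi(z),\theta\rangle$ with $\|\theta\|\le\sqrt dR$, and that $\mathrm{Var}(Y\mid z)\le\sigma^2(z)$ for all $z$. For each fixed $z$, with probability at least $1-e^{-L/8}$,

$$y(z)-\rho(z)\le l(z)\le y(z)\le u(z)\le y(z)+\rho(z),\qquad\rho(z):=\min\{R,\,8\bar w(z;\sigma^2)\}.\tag{4}$$

*Proof.* Condition on the step-$h$ pairs of one group. The bias of $\hat y(z)$ has absolute value $|\phi(z)^\top\Lambda^{-1}\theta|/(dR^2)\le w(z)$, and its variance is at most $w(z)^2$. Hence $|\hat y(z)-y(z)|>4w(z)$ has probability at most $1/8$. The event $w(z)>\bar w(z;\sigma^2)$ also has probability at most $1/8$. By Hoeffding's inequality, a majority of the groups avoid both events with probability at least $1-e^{-L/8}$. Taking medians and clipping gives (4). ∎

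Say that a median estimate *fails at a state* if (4) is violated there for some action. For the analysis, define the *ideal run*: as soon as an estimate is computed, replace both $l$ and $u$ by the true mean at every state where it fails. In this run (4) holds everywhere.

In particular, every weight in a call satisfies $\sigma_j^2\ge\mathrm{Var}_hf$. The same weight is valid for $f^2/(2R)$, because $y\mapsto y^2/(2R)$ is 1-Lipschitz on $[0,R]$. Each response and weight function is determined by earlier trajectories. Lemma 1 therefore applies, conditionally on those trajectories, to every estimate of the ideal run.

**Lemma 2 (Reduction to the ideal run).** With probability at least $1-\delta$, there are sets $F_h\subseteq\mathcal S$ such that all step-$h$ functions of the real and ideal runs agree outside $F_h$. Moreover, every policy has $\Pr(x_h\in F_h\text{ for some }h)\le1/K$.

*Proof.* There are $N=\mathrm{poly}(H,K)$ median estimates. Let $F_h$ be the union of the failure sets at step $h$ in the ideal run. A fixed state, or a state independent of the estimate, lies in a given failure set with probability at most $Ae^{-L/8}$.

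During training, an estimate is evaluated only on trajectories later than all those it depends on. Except with probability $KNAe^{-L/8}$, no such evaluation meets a failure. By induction, both runs then compute the same regression coefficients and matrices. This proves the first claim.

For the second claim, use a barycentric spanner (Awerbuch and Kleinberg, 2008). Choose pairs $z^1,\dots,z^{d'}$ whose features form a basis of the feature span, with absolute determinant at least half the supremum. By Cramer's rule, every feature has coefficients in $[-2,2]$ in this basis. Thus $\mathbb P_{h-1}(\cdot\mid z)\le2d\,\xi_h$ for all $z$, where $\xi_h$ is the average of the laws $\mathbb P_{h-1}(\cdot\mid z^i)$. Let $\xi_1$ be the initial distribution.

Every policy meets the failure sets with probability at most $2d\sum_h\xi_h(F_h)$. This quantity has mean at most $2dNAe^{-L/8}$. Markov's inequality and the choice of $L$ finish the proof. ∎

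The real and ideal output policies act identically until some $F_h$ is visited. Their values differ by at most $H/K$, also against any opponent. **From now on we analyze the ideal run, for an arbitrary fixed dataset.** The *radius* $\rho$ of a call is the function in (4) for its last part. By (4), every call satisfies

$$\sigma_{j+1}^2\le\mathrm{Var}_hf+32R\,\bar w(\cdot\,;\sigma_j^2)+R^2/K,\qquad \mathrm{Var}_hf-4R\rho\le\widehat{\mathrm{var}}\le\mathrm{Var}_hf.\tag{5}$$

**Lemma 3 (Ordered leverage).** Let $\mathcal G$ be a set of pairs whose features span at most $d'$ dimensions. Let $\tau:\mathcal G\to\mathbb N$, $\omega:\mathcal G\to[R^2/K,\infty)$ and $\vartheta\in(0,1]$. For $z\in\mathcal G$, let $\omega_z$ equal $\omega$ on $\{z'\in\mathcal G:\tau(z')\le\tau(z)\}$ and $\infty$ elsewhere. Then

$$q_h^b\big\{z\in\mathcal G:\bar w(z;\omega_z)^2>\vartheta\,\omega(z)\big\}\le\frac{16d'\log(1+2dK^2)}{(m+1)\vartheta}.$$

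*Proof.* Draw $z_0,\dots,z_m$ independently from $q_h^b$. Call $i$ *large* if $z_i\in\mathcal G$ and the squared width at $z_i$, computed from the other $m$ draws with weights $\omega_{z_i}$, exceeds $\vartheta\omega(z_i)$. By the definition of $\bar w$, the mass in question is at most $8\Pr(0\text{ is large})$.

Sort the draws in $\mathcal G$ by $\tau$. Starting from $I_d/(dR^2)$, add their matrices $\phi\phi^\top/\omega$ in that order. The width of each draw uses all its predecessors, so each large draw multiplies the determinant by more than $1+\vartheta$. In total the determinant grows by a factor at most $(1+2dK^2)^{d'}$, as in the elliptical potential argument of Abbasi-Yadkori et al. (2011). At most $2d'\log(1+2dK^2)/\vartheta$ draws are therefore large. Exchangeability gives the claim. ∎

For a comparator $\pi$, let $\mathcal Z_h^\pi$ be a set of full $q_h^\pi$-measure whose features span at most $d_\pi$ dimensions. Apply Lemma 3 to this set with $\omega=R=1$ and constant $\tau$. It gives $q_h^\pi\{r_h-\underline r_h>s\}\le\tilde O(d_\pi C_\pi/(Ks^2))$. Integrating over $s\in(0,1]$ yields

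$$\mathbb E_\pi[r_h-\underline r_h]\le\tilde O\big(\sqrt{d_\pi C_\pi/K}\big).\tag{6}$$

The next lemma controls many calls at once, without paying for their number.

**Lemma 4 (Ordered calls).** Consider calls at step $h$, indexed by integers $i$, each with range $R$ and $n$ trajectories. Let $\mathrm{Var}_i$ and $\rho_i$ be their conditional variances and radii. Let $c\in(0,1]$, $\beta\ge1$ and $\eta>0$. Suppose that the features of $\mathcal G$ span at most $d'$ dimensions, and that $\tau:\mathcal G\to\mathbb N$ and $g:\mathcal G\to[0,\infty)$ satisfy:

1. $\mathrm{Var}_{\tau(z)}(z')\le g(z')+\beta R\eta$ whenever $z,z'\in\mathcal G$ and $\tau(z')\le\tau(z)$;
2. $3\rho_{\tau(z)}(z)>c\,g(z)/R+\eta$ for all $z\in\mathcal G$.

Then $q_h^b(\mathcal G)\le\tilde O\big(\beta d'R/(cn\eta)\big)$.

*Proof.* The claim is trivial if $\eta<R/K$, and $\mathcal G$ is empty if $\eta\ge3R$. Otherwise set

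$$\omega=g+\beta R\eta/c,\qquad\vartheta=10^{-5}c\eta/(\beta R).$$

Then $\vartheta\le1$ and $\omega\ge\max\{R^2/K,\,1024R^2\vartheta\}$. Let $\mathcal G_0=\mathcal G$. Obtain $\mathcal G_j$ by applying Lemma 3 to $\mathcal G_{j-1}$ and deleting the exceptional set. Since $m+1\ge n/(ML)$, the $M$ deletions remove mass $\tilde O(d'/(n\vartheta))$. It remains to show that $\mathcal G_M$ is empty.

Fix a call $i\in\tau(\mathcal G)$ and write $K_j=K^{2^{-j}}$. We claim that its weights satisfy

$$\sigma_j^2\le4K_{j-1}\,\omega\quad\text{on }\mathcal G_{j-1}\cap\{\tau\le i\}.$$

This holds for $j=1$. If it holds for $j$, then (3) and the definition of $\mathcal G_j$ give

$$\bar w(z;\sigma_j^2)\le2K_j\sqrt{\vartheta\omega(z)}\quad\text{on }\mathcal G_j\cap\{\tau\le i\}.$$

On this set, (5) and condition 1 give $\sigma_{j+1}^2\le2\omega+64RK_j\sqrt{\vartheta\omega}\le4K_j\omega$. This proves the claim.

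Since $K_M\le2$, any $z\in\mathcal G_M$ would satisfy

$$3\rho_{\tau(z)}(z)\le96\sqrt{\vartheta\omega(z)}\le\frac{c\,g(z)}R+\frac{2304\,\vartheta R}{c}+96\sqrt{\frac{\vartheta\beta R\eta}{c}}\le\frac{c\,g(z)}R+\eta .$$

This contradicts condition 2. ∎

If all the calls satisfy $\mathrm{Var}_i\le g$ everywhere, condition 1 holds for any $\tau$. Choose $\tau(z)$ to maximize $\rho_i(z)$ and integrate the tail bound over $\eta\in(0,R]$. This gives

$$\mathbb E_{q_h^b}\big(\max_i\rho_i-c\,g/R\big)_+\le\tilde O\big(dR/(cn)\big).\tag{7}$$

## B Proof of SLVI+

Fix one run, so that $\gamma\le1/(4\ell^3)$. Define the *lag*, the largest lag at an anchor, and the normalized variance by

$$D_h^t=\underline r_h+\mathbb P_hV_{h+1}^t-Q_h^t,\qquad\Delta_h^t=\max_{\alpha\in\mathbb A_t}D_h^\alpha,\qquad N_h^t=\sum_{I\in\mathcal P_t}\frac{\mathrm{Var}_hX_{h,I}}{R_I}.$$

Since $0\in\mathbb A_t$, we have $\Delta_h^t\ge\underline r_h\ge0$. Let $\rho_{h,I}$ be the radius of the call on $X_{h,I}$, and put

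$$y_{h,I}=\big(3\rho_{h,I}-c\,\mathrm{Var}_hX_{h,I}/R_I\big)_+ .$$

By (4), the maximum in Algorithm 1 lies between $\Delta_h^t$ and $\Delta_h^t+\sum_{I\in\mathcal P_t}\rho_{h,I}$. Combine this with (2), (5) and $1+4c+\gamma\le3$. For $t\ge1$ we obtain

$$U_h^t\le\underline r_h+\mathbb P_hV_{h+1}^t+cN_h^t-\gamma\Delta_h^t,\tag{8}$$

$$\underline r_h+\mathbb P_hV_{h+1}^t-U_h^t\le E_h^t:=v+\sum_{I\in\mathcal P_t}y_{h,I}+\gamma\Delta_h^t.\tag{9}$$

### B.1 The output policy earns its estimated value

**Lemma 5 (Pessimism).** From every initial state $x_1$, the counter policy of the run has expected total reward at least $V_1^T(x_1)$.

*Proof.* Expectations refer to this policy. Let $\mathbb E_h$ and $\mathbb V_h$ denote mean and variance given the history through $z_h$, which determines $t_{h+1}$. Abbreviate $N_h=N_h^{t_{h+1}}(z_h)$ and $\Delta_h=\Delta_h^{t_{h+1}}(z_h)$. We have

$$V_h^{t_h}(x_h)=Q_h^{t_{h+1}}(z_h)\le\underline r_h(z_h)+\mathbb P_hV_{h+1}^{t_{h+1}}(z_h)+cN_h-\gamma\Delta_h.\tag{10}$$

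Indeed, if $t_{h+1}\ge1$, then $Q_h(z_h)$ increased in that round, so it is at most its target and (8) applies. If $t_{h+1}=0$, then (10) reads $0\le(1-\gamma)\underline r_h(z_h)$. After summing (10) over $h$, it suffices to prove

$$\mathbb E\sum_hN_h\le144\,\ell\;\mathbb E\sum_h\Delta_h.\tag{11}$$

Fix an anchor map $\alpha=\alpha_{n,j}$ and let

$$Z_h=Z_h^{n,j}=V_h^{t_h}(x_h)-V_h^{\alpha(t_h)}(x_h)\in[0,3nv].$$

The counter never increases, so

$$V_h^{\alpha(t_h)}(x_h)\ge Q_h^{\alpha(t_{h+1})}(z_h)\ge\underline r_h(z_h)+\mathbb P_hV_{h+1}^{\alpha(t_{h+1})}(z_h)-\Delta_h .$$

Subtracting this from (10) gives $Z_h\le\mathbb E_hZ_{h+1}+cN_h+\Delta_h$. Therefore

$$\mathbb V_hZ_{h+1}\le\mathbb E_hZ_{h+1}^2-Z_h^2+6nv\,(cN_h+\Delta_h).$$

Since $Z_{H+1}=0$, summation yields

$$\mathbb E\sum_h\frac{\mathbb V_hZ_{h+1}^{n,j}}{nv}\le6\,\mathbb E\sum_h(cN_h+\Delta_h).$$

Evaluated at $x_{h+1}$, the two increments of length $n$ in $\mathcal P_{t_{h+1}}$ are $Z_{h+1}^{n,2}-Z_{h+1}^{n,1}$ and $Z_{h+1}^{2n,1}-Z_{h+1}^{n,2}$. Hence $N_h\le6\sum_{n,j}\mathbb V_hZ_{h+1}^{n,j}/(nv)$. There are $2\ell$ anchor maps, so

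$$\mathbb E\sum_hN_h\le72\,\ell\;\mathbb E\sum_h(cN_h+\Delta_h).$$

As $72\ell c\le1/2$, this proves (11). ∎

### B.2 The final lag is small

The speed limit can preserve an early error until round $T$. We trace such an error back to a call that is followed by few intervals of substantial slack. These calls can be grouped into ordered families, to which Lemma 4 applies.

Fix $h$ and omit it from the notation. For a pair $z$, define the *slack* of an interval by

$$S(s,t]=v(t-s)-\mathbb P_h(V_{h+1}^t-V_{h+1}^s)(z).$$

Slack is nonnegative and additive. For a cell $I$,

$$\mathrm{Var}_hX_I(z)\le\mathbb P_h(R_I-X_I)^2(z)\le R_I\,S(I).\tag{12}$$

The *blocks after time $t$* are the maximal cells contained in $(t,T]$. From left to right, their lengths strictly increase. The blocks after a cell $I$ are those after its right endpoint. In the dyadic tree, they are the right siblings of $I$ and of its ancestors, whenever such siblings exist.

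For $\eta>0$ and an integer $k\ge1$, let $\mathcal B(\eta,k)$ be the set of pairs $z$ for which some called cell $I$ satisfies both of the following:

- $y_I(z)>\eta$;
- at most $3k$ blocks after $I$ have slack greater than $16\ell\eta$ at $z$.

**Lemma 6 (Origin of a lag).** Suppose that $Q^T(z)<H$ and $D^T(z)>4v+4\gamma$. Then there are $k\ge1$ and an integer power of two $\eta\in[v/(4\ell),3H]$ such that

$$z\in\mathcal B(\eta,k)\qquad\text{and}\qquad D^T(z)\le16\ell\eta\,(2\gamma)^{k-1}.$$

*Proof.* Evaluate all functions at $z$. Call a round $t\ge1$ *free* if $Q^t\ge U^t$. In every other round, $Q$ increases by exactly $v$. If $t$ is the last free round up to time $s$, then (9) gives

$$D^s+S(t,s]=D^t\le E^t.\tag{13}$$

If there is no free round up to $s$, then $Q^s=vs$ and $D^s\le1$.

Start with $s_0=T$. Since $Q^T<vT$, a free round exists. Given $s_i$, let $t_i$ be the last free round up to $s_i$, and write $E_i=E^{t_i}$. Stop if $\sum_{I\in\mathcal P_{t_i}}y_I\ge E_i/4$.

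Otherwise, since $E_i\ge D^{s_i}>4v+4\gamma$, the definition of $E^{t_i}$ forces $\gamma\Delta^{t_i}\ge E_i/2$. Choose $s_{i+1}\in\mathbb A_{t_i}$ with

$$D^{s_{i+1}}\ge E_i/(2\gamma)\ge\max\{E_i,2\}.$$

A free round up to $s_{i+1}$ exists, so the construction continues. Times strictly decrease, and it stops at some index $j$. By (13), the $E_i$ are nondecreasing, $D^T\le(2\gamma)^jE_j$, and $S(t_i,s_i]\le E_j$ for all $i\le j$. Moreover, some $I\in\mathcal P_{t_j}$ has $y_I\ge E_j/(8\ell)$.

Let $b(t)$ count the blocks after $t$ with slack greater than $E_j$. Then $b(T)=0$. For $s\le t$, a block after $s$ that lies in $(t,T]$ is also a block after $t$. This gives two bounds.

- We have $b(t_i)\le b(s_i)+1$. Blocks inside $(t_i,s_i]$ have slack at most $E_j$, and at most one block straddles $s_i$.
- For an anchor $\alpha$ of $t$ at scale $n$, we have $b(\alpha)\le b(t)+2$. The blocks after $\alpha$ have distinct lengths of at least $n$, and $t-\alpha<3n$, so at most two of them meet $(\alpha,t]$.

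The right endpoint of $I$ is an anchor of $t_j$. Hence at most $3(j+1)$ blocks after $I$ have slack greater than $E_j$. Take $k=j+1$ and a power of two $\eta$ with $E_j/(16\ell)\le\eta<E_j/(8\ell)$. Its stated range follows from $E_j>4v$ and $y_I\le3H$. ∎

**Lemma 7 (Mass of the exceptional sets).** For every Markov policy $\pi$,

$$q_h^\pi\big(\mathcal B(\eta,k)\big)\le\ell^{3k}\cdot\tilde O\big(d_\pi C_\pi v/(c\eta)\big),$$

where the hidden factor does not depend on $k$.

*Proof.* For each $z\in\mathcal B(\eta,k)\cap\mathcal Z_h^\pi$, choose the first witnessing cell $I(z)$ in a fixed enumeration. Its *pattern* is the set of lengths of the blocks after $I(z)$ that have slack greater than $16\ell\eta$ at $z$. There are at most $\ell^{3k}$ patterns and $\ell$ possible lengths of $I(z)$. Let $\mathcal G$ be the class of pairs with one given pattern and one given length $n$. Let $\tau(z)$ be the position of $I(z)$ from the left.

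Suppose that $z,z'\in\mathcal G$ and $\tau(z')<\tau(z)$. The smallest cell containing both witnesses has $I(z')$ in its left child and $I(z)$ in its right child $B$. Thus $B$ is a block after $I(z')$. No block after $I(z)$ has length $|B|$, because $B$ is a right child. Hence $|B|$ is not in the common pattern, and $B$ has slack at most $16\ell\eta$ at $z'$. By (12),

$$\mathrm{Var}_hX_{I(z)}(z')\le16\ell\eta\cdot nv .$$

Set $g(z)=\mathrm{Var}_hX_{I(z)}(z)$. Condition 1 of Lemma 4 now holds with $\beta=16\ell$ and $R=nv$, the case $\tau(z')=\tau(z)$ being immediate. Condition 2 is the inequality $y_{I(z)}(z)>\eta$. Thus $q_h^b(\mathcal G)\le\tilde O(d_\pi v/(c\eta))$. Sum over the classes and use $q_h^\pi\le C_\pi q_h^b$. ∎

### B.3 Proof of Theorem 1

Let $\Gamma_h=(D_h^T)_+\mathbf 1\{Q_h^T<H\}$. Lemma 6 involves $O(\ell)$ values of $\eta$, and $2\gamma\ell^3\le1/2$. Lemmas 6 and 7 therefore give

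$$\mathbb E_\pi\Gamma_h\le4v+4\gamma+\sum_{k\ge1}(2\gamma)^{k-1}\ell^{3k}\,\tilde O\Big(\frac{d_\pi C_\pi v}{c}\Big)\le4\gamma+\tilde O\Big(\frac{d_\pi C_\pi H}{\gamma K}\Big).$$

By definition, $Q_h^T\ge\min\{H,\ \underline r_h+\mathbb P_hV_{h+1}^T-\Gamma_h\}$. The action values of $\pi$ are at most $H$. Backward induction and (6) yield

$$J(\pi)-\mathbb EV_1^T(x_1)\le\sum_h\mathbb E_\pi[r_h-\underline r_h+\Gamma_h]\le4\gamma H+\tilde O\left(\frac{d_\pi C_\pi H^2}{\gamma K}+H\sqrt{\frac{d_\pi C_\pi}{K}}\right).$$

By Lemma 5 and the selection rule, $J(\hat\pi)\ge\mathbb EV_1^T(x_1)$ for every run. If $d_\pi C_\pi H\ge K$, the theorem follows from $J(\pi)\le H$. Otherwise some run has $4\ell^3\gamma$ within a factor two of $\sqrt{d_\pi C_\pi H/K}$, and that run gives the claimed bound. The argument applies to all $\pi$ for every dataset. Lemma 2 transfers it to the real output at an additional cost $H/K$.

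Finally, there are $\tilde O(KH)$ regressions, each requiring one matrix inversion. Evaluating all iterates at one state and step takes $\tilde O(KAd^2)$ operations. Training requires this at no more than $KH$ states. ∎

## C Proof for Markov Games

*Proof of Theorem 3.* The value of a matrix game is monotone and commutes with adding constants. Hence $V^t$ still increases by an amount in $[0,v]$ in each round, and Appendix A applies.

Since $U_h^t\le r_h+\mathbb P_hV_{h+1}^{t-1}$, induction over rounds and phases gives $Q_h^t\le r_h+\mathbb P_hV_{h+1}^t$. It follows that $V^t\le V^*$. It also follows that a maximin policy of $Q^t$ earns at least $\mathbb EV_1^t(x_1)$ against every opponent.

At the end of phase $j$, let

$$e_h=r_h+\mathbb P_hV_{h+1}^T-Q_h^T\ge0,\qquad\epsilon_j=\sup_\nu\mathbb E_{\pi^*,\nu}\sum_he_h,$$

where $\nu$ ranges over Markov policies. Let $\nu'$ be a minimax policy of $Q^T$. The saddle-point inequalities give

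$$V_h^*(x)-V_h^T(x)\le\mathbb E_{\pi^*,\nu'}\Big[\sum_{i\ge h}e_i\ \Big|\ x_h=x\Big].$$

Switching from any $\nu$ to $\nu'$ at step $h$ shows that $\mathbb E_{\pi^*,\nu}[V_h^*-V_h^T]\le\epsilon_j$. Put $\epsilon_0=H$. In phase $j$, the function $G_h=V_h^*-V_h^0\in[0,H]$ therefore satisfies $\mathbb E_{\pi^*,\nu}G_h\le\epsilon_{j-1}$.

Fix $z$ and consider the last round with $Q_h^t(z)\ge U_h^t(z)$. After that round, $Q_h(z)$ grows at least as fast as its backup. If there is no such round, then $Q_h^T(z)\ge H$ and $e_h(z)=0$. In either case,

$$e_h\le v+(r_h-\underline r_h)+\rho_{h,0}+2\sum_{n<T}\max_{|I|=n}\rho_{h,I}.$$

Here $\rho_{h,0}$ is the radius of the call on $V_{h+1}^0$, and $n$ ranges over powers of two. Since $0\le X_{h,I}\le G_{h+1}$,

$$\mathrm{Var}_hX_{h,I}\le R_I\,\mathbb P_hG_{h+1},\qquad\mathrm{Var}_hV_{h+1}^0\le2\,\mathrm{Var}_hV_{h+1}^*+2H\,\mathbb P_hG_{h+1}.$$

Under $(\pi^*,\nu)$, the process $\sum_{i<h}r_i+V_h^*(x_h)$ is a submartingale in $[0,H]$. Telescoping its second moment gives $\mathbb E_{\pi^*,\nu}\sum_h\mathrm{Var}_hV_{h+1}^*\le H^2$.

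Apply (7) to each family of calls, change measure using $C$, and use (6). For every $c\in(0,1]$ we obtain

$$\epsilon_j\le2cH+2\ell cH\,\epsilon_{j-1}+\tilde O\left(\frac{dCH^2}{cK}+H\sqrt{\frac{dC}K}\right).$$

Take $c=\min\{\sqrt{dCH/K},\,1/(4\ell H)\}$. Then

$$\epsilon_j\le\epsilon_{j-1}/2+\tilde O\big(\sqrt{dCH^3/K}+dCH^3/K\big).$$

After $\lceil\log_2K\rceil$ phases, the contribution of $\epsilon_0$ is at most $H/K$. This bounds $\mathbb EV_1^*(x_1)-\inf_\nu J(\hat\pi,\nu)$. The argument for $\hat\nu$ is symmetric. Adding the two bounds and applying Lemma 2 proves the theorem. The only additional computation is a polynomial number of linear programs. ∎

## D Proof of the Lower Bound

*Proof of Theorem 2.* Put $S=\lfloor(d-2)/2\rfloor$, $p=6/C$, and

$$\eta=\min\Big\{\tfrac12,\sqrt{CSH/(96K)}\Big\}.$$

**States and features.** There are waiting states $1,\dots,S$ and two absorbing states, one with reward $1$ and one with reward $0$. Waiting states have reward $0$, and the initial state is uniform among them. The actions are $\pm1$. Use one-hot features, with one coordinate for each waiting state-action pair and one for each absorbing state.

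**Transitions.** At step 1, action $+1$ stays in place and action $-1$ leads to the absorbing state with reward $0$. At a step $h\ge2$, action $a$ in state $i$ leads to the rewarding state with probability $(1+\eta a\theta_{i,h})/(2H)$, and otherwise stays in place. The signs $\theta_{i,h}\in\{\pm1\}$ are unknown.

**Data collection.** The behavior policy plays $+1$ with probability $p$ at step 1 and plays uniformly afterwards. After playing $+1$, any policy is still waiting at any given step with probability at least $1/4$. For the behavior policy this probability is at least $1/2$. The density ratio of any policy is thus at most $4/p$ at waiting states, $6/p$ at the rewarding state, and $2/(1-p)$ at the other absorbing state. Hence $C_\pi\le C$ for all $\pi$.

**Suboptimality.** Consider the $H'=\lfloor H/2\rfloor-1\ge H/6$ steps with $2\le h\le H/2$. From step $h+1$, the optimal value of the rewarding state exceeds that of a waiting state by at least $(H-h)/4$. The wrong action at $(i,h)$ therefore has gap at least $\eta/8$. Playing $-1$ at step 1 has gap at least $H'/16$.

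Let $p_{i,h}^a$ be the probability that $\hat\pi$ plays $+1$ at step 1 and $a$ at step $h$, when it is shown state $i$ throughout. This depends on $\hat\pi$ but not otherwise on $\theta$. Summing the expected action gaps gives

$$\max_\pi J(\pi)-J(\hat\pi)\ge\frac1S\sum_{i,h}\Big[\frac\eta{32}\,p_{i,h}^{-\theta_{i,h}}+\frac1{16}\big(1-p_{i,h}^{+1}-p_{i,h}^{-1}\big)\Big]\ge\frac\eta{32S}\sum_{i,h}\big(1-p_{i,h}^{\theta_{i,h}}\big).$$

**Testing.** A trajectory visits $(i,h)$ with probability at most $p/S$. Flipping $\theta_{i,h}$ changes one transition there by KL divergence at most $8\eta^2/H$. The two dataset laws therefore have KL divergence at most $8Kp\eta^2/(SH)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Since $p_{i,h}^{+1}+p_{i,h}^{-1}\le1$, averaging over independent uniform signs gives $\mathbb E[1-p_{i,h}^{\theta_{i,h}}]\ge1/4$. Some instance thus has expected suboptimality at least $\eta H'/128$. As $S\ge d/5$, the theorem follows. ∎
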